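\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\MTW}{\mathfrak S}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title[Smoothness and rigidity of WFR transport]{Smoothness and rigidity of Wasserstein-Fisher-Rao transport under the Ma-Trudinger-Wang condition on the cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gallou\"et, Ghezzi and Vialard proved that the weak Ma-Trudinger-Wang (MTW) condition on the cone over a manifold implies the same condition for the Wasserstein-Fisher-Rao (WFR) cost. We show that, on a closed manifold, their hypothesis implies that WFR transport between smooth positive densities is smooth, with no assumption on the cut locus, and that smoothness implies their conclusion. On the cone, the weak MTW condition turns out to be equivalent to nonnegative cross-curvature. We then prove that smoothness is rigid: it forces the diameter to be at most $\pi/2$, unless the manifold is the unit sphere. As a consequence, we classify the manifolds of injectivity radius at least $\pi/2$ on which WFR transport is smooth, and we find that the round sphere of radius $R$ has this property exactly when $R=1$ or $R\le 1/2$. Finally, the converse of their theorem fails on some real projective spaces.
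\end{abstract}

\tableofcontents

\section{Introduction}
Unbalanced optimal transport compares positive measures whose masses may differ. It replaces the marginal constraints of the Kantorovich problem with entropy penalties, so that mass can be created and destroyed as well as moved. Its best known instance is the Wasserstein-Fisher-Rao (WFR), or Hellinger-Kantorovich, distance \cite{CPSV,KMV,LMS}. This distance can be described by a cost on the base manifold, which is infinite beyond distance $\pi/2$, or by the squared distance on the cone over that manifold.

In standard optimal transport, regularity is governed by the Ma-Trudinger-Wang (MTW) tensor \cite{MTW,TW,Loeper,KM}. On a closed manifold one must also control the cut locus, and especially its conjugate points. For the squared distance, smoothness has been obtained on particular classes, among them round spheres \cite{Loeper2}, nonfocal manifolds with positive tensor \cite{LV}, rank one symmetric spaces \cite{KM2,DR}, products of spheres \cite{FKM} and nearly round manifolds \cite{GY}. Necessary conditions were given in \cite{FRV}. Two recent preprints \cite{OA1,OA2} show, again for the squared distance, that the weak MTW condition implies convexity of injectivity domains and H\"older continuity of optimal maps.

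The regularity of unbalanced transport was taken up by Gallou\"et, Ghezzi and Vialard \cite{GGV}, who proved two theorems. The first says that Lipschitz potentials are smooth, provided that standard transport is smooth for all normalized reweightings of the two densities. For the WFR cost this proviso cannot hold when the diameter exceeds $\pi/2$, since some reweightings admit no plan of finite cost. The second, their main result, says that the weak MTW condition passes from the cone to the WFR cost. They also computed the tensor on the spheres of radius $1$, $1/2$ and $R>1$, and asked what happens for the other radii. Later, L\'eger, Todeschi and Vialard \cite{LTV} lifted nonnegative cross-curvature from the cone to the space of measures, and asked for more cones with this property.

\textbf{Contributions and structure of the article.}
Our main result, Theorem~\ref{ThMain}, strengthens both theorems of \cite{GGV} for the WFR cost. On every closed manifold,
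\[
\text{weak MTW on the cone}\ \Longrightarrow\ \text{WFR transport is smooth}\ \Longrightarrow\ \text{weak MTW for the WFR cost}.
\]
Section~\ref{SecReg} contains the analysis. We prove smoothness for general entropies under a hypothesis that allows the cross-curvature to be negative and unbounded. The main step is an estimate that keeps the transport away from conjugate points of any multiplicity. In Section~\ref{SecMTW} we compute the tensor of the cone exactly, prove the two implications, and show that smoothness forces the diameter to be at most $\pi/2$, except on the unit sphere. In Section~\ref{SecEx} we classify the case of injectivity radius at least $\pi/2$, and we answer the question on spheres: the weak MTW condition holds for $R<1/2$ and fails for $1/2<R<1$. The spheres with $R<1/2$ give further cones with nonnegative cross-curvature tensor. Last, we show that neither the first implication nor the theorem of \cite{GGV} can be reversed.

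\section{Regularity of unbalanced optimal transport}\label{SecReg}

\subsection{From the MTW tensor to regularity}
Throughout, $(M,g)$ is a smooth closed connected Riemannian manifold of dimension $n\ge2$, and vectors are identified with covectors. Set $\ell(t)=-\log\cos t$ for $0\le t<\pi/2$ and $\ell(t)=+\infty$ for $t\ge\pi/2$. The cost is $c=\ell(d)$, which is half the cost of \cite{GGV}. Its exponential map is
\[
E_x(p)=\exp_x\big(\arctan|p|\ p/|p|\big).
\]
Let $I_x\subset T_xM$ be the open set of vectors $p$ whose geodesic from $x$ to $E_x(p)$ stops before the cut locus. Its closure $\bar I_x$ consists of the vectors for which this geodesic is minimizing. We call $p$ \emph{conjugate} if $d_pE_x$ is singular. A nonconjugate $p\in\bar I_x$ belongs to $I_x$ if and only if no other vector of $\bar I_x$ has the same image.

For $p\in I_x$ and $y=E_x(p)$ one has $\nabla_xc(x,y)=-p$ and $c(x,y)=\frac12\log(1+|p|^2)$. Set $H_x(p)=\nabla^2_{xx}c(x,y)$. Writing $p=|p|e$ and $t=\arctan|p|$, we have
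\begin{equation}\label{EqH}
H_x(p)=|p|\,S(t,e)+(1+|p|^2)\,e\otimes e,\qquad \partial_tS=-(J^TJ)^{-1}\ \text{ on }e^\perp .
\end{equation}
Here $S(t,e)$ is the Hessian at $x$ of the distance to $\exp_x(te)$, and $J(t)$ is the matrix of normal Jacobi fields with $J(0)=0$, $\dot J(0)=I$. The second identity follows from $S=J^{-1}J_0$, where $J_0$ is the Jacobi matrix with $J_0(0)=I$, $\dot J_0(0)=0$, and from the constancy of Wronskians. These formulas extend $H$ smoothly to all nonconjugate vectors.

\begin{definition}
For $p\in I_x$, the \emph{MTW tensor}, or \emph{cross-curvature}, of $c$ is
\[
\MTW_{x,p}(\xi,\eta)=-\partial_s^2\big|_{s=0}H_x(p+s\eta)(\xi,\xi).
\]
The \emph{weak MTW condition} asks that it be nonnegative whenever $\langle\xi,\eta\rangle=0$.
\end{definition}

\begin{definition}
An \emph{entropy} is a convex lower semicontinuous function $F:[0,\infty)\to[0,\infty]$ with $F(1)=0$, such that $\theta=(F^*)'$ is a smooth diffeomorphism from $\R$ onto $(0,\infty)$. We set $D_F(\mu,\rho)=\int F(d\mu/d\rho)\,d\rho$ if $\mu\ll\rho$, and $D_F(\mu,\rho)=+\infty$ otherwise.
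\end{definition}
Note that $\theta$ is increasing and $\theta(0)=1$. Given entropies $F_0,F_1$ and finite positive measures $\rho_0,\rho_1$, the primal problem is to minimize
\[
\mathcal P(\gamma)=D_{F_0}(\gamma_0,\rho_0)+D_{F_1}(\gamma_1,\rho_1)+\int c\,d\gamma
\]
over finite positive measures $\gamma$ on $M^2$, whose marginals we denote by $\gamma_0,\gamma_1$. The dual problem is to minimize
\[
\mathcal T(u,v)=\int F_0^*(u)\,d\rho_0+\int F_1^*(v)\,d\rho_1
\]
over continuous pairs such that $u(x)+v(y)+c(x,y)\ge0$. The set where equality holds is the \emph{contact set}. The WFR case is $F_i(r)=\frac12(r\log r-r+1)$, for which $F_i^*(t)=\frac12(e^{2t}-1)$.

\begin{theorem}[Regularity]\label{ThReg}
Assume that

(1) the cost $c$ satisfies the weak MTW condition;

(2) for every $R_0>0$ there is $C$ such that, for all $x$, all $p\in I_x$ with $|p|\le R_0$ and all $\xi,\eta$,
\[
\MTW_{x,p}(\xi,\eta)\ge-C\,|(d_pE_x)^{-1}|\,|\xi|^2|\eta|^2 .
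\]
Let $k\ge2$ and $\alpha\in(0,1)$, and let $\rho_0,\rho_1$ have positive densities of class $C^{k,\alpha}$. Then the dual problem has a unique solution $(u,v)$, which is of class $C^{k+2,\alpha}$. Moreover $\nabla u(x)\in I_x$ for all $x$, the map $T(x)=E_x(\nabla u(x))$ is a $C^{k+1,\alpha}$ diffeomorphism, and $(\mathrm{Id},T)_*(\theta_0(u)\rho_0)$ is the unique primal solution.
\end{theorem}

Assumption (1) is necessary in the WFR case, see Theorem~\ref{ThMain}. Assumption (2) only concerns conjugate points. By compactness, it holds if no vector of any $\bar I_x$ is conjugate, for instance if the sectional curvature is at most $4$. It is also mild: by \eqref{EqTensor} below, it holds on every manifold once $|(d_pE_x)^{-1}|$ is replaced with its square.

The proof uses the continuity method, as in \cite{LV,DR,GY}, and takes up the rest of this section.

\subsection{Elliptic solutions and first order bounds}
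We start with two elementary facts. First, let $p\in\bar I_x$ and $y=E_x(p)$. The triangle inequality through the midpoint of the geodesic gives, for small $\zeta$,
\begin{equation}\label{EqSemi}
c(\exp_x\zeta,y)\le c(x,y)-\langle p,\zeta\rangle+C|\zeta|^2 .
\end{equation}
Hence, for $u$ of class $C^1$ and $p\in\bar I_x$,
\begin{equation}\label{EqContact}
u+c(\cdot,E_x(p))\text{ is minimal at }x\quad\Longrightarrow\quad p=\nabla u(x).
\end{equation}
The second fact is the usual optimality criterion, see \cite{LMS}.

\begin{lemma}\label{LemOpt}
Let $\rho_0,\rho_1$ have full support and let $(u,v)$ satisfy the dual constraint. Suppose that $\gamma$ is concentrated on the contact set and has marginals $\theta_0(u)\rho_0$, $\theta_1(v)\rho_1$. Then $(u,v)$ is the unique dual solution, and the primal solutions are exactly the measures with these two properties.
\end{lemma}
\begin{proof}
The Fenchel-Young inequality gives $\mathcal P(\gamma')+\mathcal T(u',v')\ge\int(u'+v'+c)\,d\gamma'\ge0$ for all competitors. Equality holds exactly when $\gamma'$ has the two properties relative to $(u',v')$. Thus $\gamma$ and $(u,v)$ are optimal. If $(u',v')$ and $\gamma'$ are optimal too, equality holds for $(\gamma,u',v')$ and for $(\gamma',u,v)$. We conclude because the $\theta_i$ are injective.
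\end{proof}

\begin{definition}
Let $\rho_0,\rho_1$ be positive continuous densities. A function $u\in C^2(M)$ is an \emph{elliptic solution} if, at every $x$, we have $p:=\nabla u(x)\in I_x$, $w:=\nabla^2u+H_x(p)>0$ and
\begin{equation}\label{EqMA}
|\det d_pE_x|\,\det w=\frac{\theta_0(u)\,\rho_0(x)}{\theta_1\big(-u-\frac12\log(1+|p|^2)\big)\,\rho_1(E_x(p))}\,.
\end{equation}
\end{definition}

For a continuous function $u$ we write $u^c(y)=\max_x(-u(x)-c(x,y))$. Taking $x=y$ shows that $u^c\ge-u$.

\begin{lemma}\label{LemC1}
Let $u$ be an elliptic solution. Then $T(x)=E_x(\nabla u(x))$ is a diffeomorphism, $(u,u^c)$ solves the dual problem, and its contact set is the graph of $T$. Moreover, $\|u\|_{C^1}$ is bounded in terms of the entropies and of $\sup|\log\rho_i|$.
\end{lemma}
\begin{proof}
Differentiating $\nabla u+\nabla_xc(x,T(x))=0$ gives $DT=d_pE_x\circ w$. Thus $T$ is a covering map. It is homotopic to the identity, so it has one sheet. For each $y$, the function $u+c(\cdot,y)$ attains a finite minimum, and by \eqref{EqContact} it can do so only at $T^{-1}(y)$. The contact set of $(u,u^c)$ is therefore the graph of $T$. Equation \eqref{EqMA} now says that $T_*(\theta_0(u)\rho_0)=\theta_1(u^c)\rho_1$, and Lemma~\ref{LemOpt} applies.

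At a maximum of $u$ we have $p=0$ and $0<w\le g$, whence $\theta_0(u)/\theta_1(-u)\le\rho_1/\rho_0$. At a minimum the reverse inequality holds. Since $t\mapsto\theta_0(t)/\theta_1(-t)$ increases from $0$ to $\infty$, this bounds $u$. Finally,
\[
\tfrac12\log(1+|\nabla u(x)|^2)=-u(x)-u^c(T(x))\le\osc u.\qedhere
\]
\end{proof}

In the next two subsections, $u$ is a smooth elliptic solution for smooth densities, and $R_0$ is the bound on $|\nabla u|$ just obtained. Positive constants $C,\kappa$ and the terms $O(\cdot)$ depend only on $M$, the entropies and $\|\log\rho_i\|_{C^2}$.

\subsection{Staying away from conjugate points}

\begin{proposition}\label{PropAway}
Under assumption (2), one has $|(d_pE_x)^{-1}|\le C$ at $p=\nabla u(x)$, for all $x\in M$.
\end{proposition}

We describe the transport from the midpoints of its geodesics, where all quantities stay bounded, and we apply assumption (2) on a slightly shorter geodesic. Splitting and shortening geodesics are classical devices. They are used near conjugate points in \cite[Section 3]{OA2} to compare Jacobians.

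We first need a chain rule. Let $b(z,y)$ be a smooth cost with invertible mixed Hessian. We work in a chart, with canonical coordinates $(z,p)$ and $\partial^k=\partial/\partial p_k$. The relation $p=-b_z(z,y)$ defines $y=Y(z,p)$, and we set $A(z,p)=b_{zz}(z,Y(z,p))$. Each leaf $\{Y=y\}$ is parametrized by $z$, with coordinate fields $Z_i=\partial_{z_i}-A_{ik}\partial^k$. It also carries the affine coordinate $q=-b_y(z,y)\in T_yM$.

For a function $\phi(z,p)$, we denote by $\phi'$ and $\phi''$ its differential and its Hessian along the leaf, for this affine structure. Differentiating $b_{zz}=A(z,-b_z)$ in $y$ gives $\partial_{ij}q=-\partial^lA_{ij}\,\partial_lq$. Therefore
\[
\phi'_i=Z_i\phi,\qquad \phi''_{ij}=Z_iZ_j\phi+\partial^lA_{ij}\,Z_l\phi .
\]

\begin{lemma}[Chain rule]\label{LemChain}
Let $U$ be smooth, with $P=D^2U+A(z,DU)>0$. Let $(P^{ij})=P^{-1}$ and $L_P\psi=P^{ij}(\psi_{ij}+\partial^lA_{ij}\,\psi_l)$. Then $\Phi(z)=\phi(z,DU(z))$ satisfies
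\begin{align}
\Phi_j&=\phi'_j+P_{jk}\,\partial^k\phi,\label{EqFirst}\\
L_P\Phi&=P^{ij}\phi''_{ij}+P_{kl}\,\partial^k\partial^l\phi+\partial^k\phi\ \partial_k\log\det P+O(1),\label{EqSecond}
\end{align}
where $O(1)$ depends only on the $C^2$ norm of $\phi$ and the $C^1$ norm of $A$.
\end{lemma}
\begin{proof}
The total derivative along the graph of $DU$ is $Z_i+P_{ik}\partial^k$. This gives \eqref{EqFirst} and
\[
P^{ij}\Phi_{ij}=P^{ij}Z_iZ_j\phi+P_{kl}\,\partial^k\partial^l\phi+P^{ij}\partial_iP_{jk}\,\partial^k\phi+O(1).
\]
Since $Z_iA_{jk}=b_{z_iz_jz_k}$ is symmetric, we have $\partial_iP_{jk}-\partial_kP_{ij}=P_{il}\partial^lA_{jk}-P_{kl}\partial^lA_{ij}$. Hence
\[
P^{ij}\partial_iP_{jk}=\partial_k\log\det P-P^{ij}\partial^lA_{ij}\,P_{kl}+O(1).
\]
Multiply by $\partial^k\phi$ and use $P_{kl}\partial^k\phi=\Phi_l-Z_l\phi$.
\end{proof}

Our barrier is $\chi(z,p)=\frac12|p|^2$. If $b$ is a function of the distance, then $|p|=|q|$, so that
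\begin{equation}\label{EqChi}
\chi''_{ij}=\langle b_{yz_i},b_{yz_j}\rangle .
\end{equation}

For the rest of this subsection, $b=\frac12\ell(2d)$. By convexity of $\ell$, we have $c(x,y)=\min_z(b(x,z)+b(z,y))$, and a finite minimum is attained exactly at the midpoints. The point $Y(z,p)$ lies at distance $\frac12\arctan|p|$ from $z$, in the direction of $p$.

Let $\mathcal K$ be the compact set of pairs $(z,p)$ such that $|p|\le R_0$ and the geodesic through $z$ from $x=Y(z,-p)$ to $y=Y(z,p)$ is minimizing. Each half of this geodesic stops before the cut locus. Thus $b$ is smooth and $b_{zx},b_{zy}$ are invertible near these pairs, with uniform bounds. Set
\[
N(z,p)=A(z,p)+A(z,-p).
\]
This is the Hessian of $b(x,\cdot)+b(\cdot,y)$ at its minimum point $z$, so it is a nonnegative tensor, even in $p$. We have $x=E_y(q)$. Differentiating $b_z(z,x)+b_z(z,y)=0$ gives
\begin{equation}\label{EqSchur}
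d_qE_y=b_{zx}^{-1}\,N\,b_{yz}^{-1},\qquad H_y(q)=\nabla^2_{yy}b-b_{yz}N^{-1}b_{zy},
\end{equation}
the second formula being valid when $q\in I_y$. The same formulas hold with $x$ and $y$ exchanged. Our task is thus to bound $N$ from below.

Suppose that $q\in I_y$, and fix $\xi,\zeta\in T_yM$. Along the line $q+s\zeta$, write $\eta=\dot z$, $V=b_{zy}\xi$ and $e=N^{-1}V$. Differentiating $V\cdot N^{-1}V$ twice, we get
\begin{equation}\label{EqTensor}
\MTW_{y,q}(\xi,\zeta)=-N''_{\eta\eta}(e,e)+2\,|N'_\eta e-\dot V|^2_{N^{-1}}+2\,\ddot V\cdot e+O(|\xi|^2|\eta|^2).
\end{equation}
Here $|a|^2_B=a\cdot Ba$, and $N',N''$ are computed entry by entry. Note that $|\zeta|$ is comparable to $|\eta|$, and $|\xi|$ to $|V|$.

\begin{lemma}[Concavity along the leaves]\label{LemKey}
Assume (2). Let $(z,p)\in\mathcal K$ with $N>0$, and use normal coordinates at $z$. For all unit vectors $e,\eta$, all $\sigma\ge|Ne|$ and all $a\in\R^n$,
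\[
N''_{\eta\eta}(e,e)\le2|a|^2_{N^{-1}}+\frac{|N'_\eta e-a|^2}{2\sigma}+C\sigma .
\]
\end{lemma}
\begin{proof}
Since $N''$ is bounded, we may assume that $\sigma$ is small. As $N(z,0)=4I$, the norm $|p|$ is then bounded from below. Put $\hat p=p/|p|$ and $t=\frac12\arctan(s|p|)$. For $\frac12\le s\le1$,
\[
N_s:=N(z,sp)=s|p|\,\big(S(t,\hat p)+S(t,-\hat p)\big)+4(1+s^2|p|^2)\,\hat p\otimes\hat p .
\]
The first term is nonnegative, and $\partial_tS\le-\kappa I$ on $\hat p^\perp$ by \eqref{EqH}. With a smaller $\kappa$, it follows that $s\,\partial_sN_s\le2N_s-\kappa I$. Integration gives $N_s\ge s^2(N+\kappa(1-s)I)$. Choose $s=1-9\sigma/\kappa$. Then
\begin{equation}\label{EqShort}
N_s^{-1}\le(1+C\sigma)(N+9\sigma I)^{-1}\le(N+8\sigma I)^{-1}+C\sigma I .
\end{equation}
To check the last inequality on an eigenvalue $\mu$ of $N$, set $r=(\mu+9\sigma)^{-1}$. Then $(\mu+8\sigma)^{-1}-r\ge\sigma r^2$, and $C\sigma r-\sigma r^2\le C^2\sigma/4$.

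The geodesic of $(z,sp)$ is a proper part of a minimizing geodesic, so \eqref{EqTensor} applies to it. Choose $\xi$ such that $V=N_se$. Then $\xi,V,\dot V,\ddot V$ are $O(\sigma)$. By assumption (2), \eqref{EqSchur} and \eqref{EqShort}, the left-hand side of \eqref{EqTensor} is at least $-C\sigma^2|N_s^{-1}|\ge-C\sigma$. The values of $N',N''$ at $(z,sp)$ and at $(z,p)$ differ by $O(\sigma)$. At $(z,p)$ we thus obtain
\[
N''_{\eta\eta}(e,e)\le2\,|N'_\eta e+O(\sigma)|^2_{(N+8\sigma I)^{-1}}+C\sigma .
\]
It remains to apply the Cauchy-Schwarz inequality in the form
\[
|a+a'|^2_{(N+8\sigma I)^{-1}}\le|a|^2_{N^{-1}}+|a'|^2/(8\sigma),
\]
with $a'=N'_\eta e-a+O(\sigma)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{PropAway}]
\textbf{Step 1: the equation at the midpoint.} Let $z(x)=Y(x,\nabla u(x))$ be the midpoint between $x$ and $y=T(x)$. By \eqref{EqSchur},
\[
W:=\nabla^2u+\nabla^2_{xx}b(x,z)=w+b_{xz}N^{-1}b_{zx}>0 .
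\]
Since $Dz=-b_{xz}^{-1}W$, the map $z$ is a local diffeomorphism. Define locally $U(z(x))=u(x)+b(x,z(x))$. Then $DU=b_z(z,x)=-b_z(z,y)$ and $(z,DU)\in\mathcal K$. Set
\[
P_\pm=\pm D^2U+A(z,\pm DU),\qquad\text{so that}\qquad P_++P_-=N(z,DU).
\]
Differentiating the two expressions of $DU$ gives
\[
P_-=-b_{zx}\frac{dx}{dz}=b_{zx}W^{-1}b_{xz},\qquad P_+=-b_{zy}\frac{dy}{dz}.
\]
As $W>b_{xz}N^{-1}b_{zx}$, we get $0<P_\pm<N$. In particular $D^2U$ is bounded.

The ratio $\det P_+/\det P_-$ equals $|\det DT|\,|\det b_{zy}|/|\det b_{zx}|$. By \eqref{EqMA}, its logarithm is a function of $(z,U,DU)$ with bounded derivatives. Hence $\partial_k\log(\det P_+/\det P_-)=O(1)$.

Let $\mathcal L=L_{P_+}+L_{P_-}$, where $L_{P_\pm}$ is the operator of Lemma~\ref{LemChain} for the function $\pm U$. If $\phi$ is even in $p$, then $\partial^k\phi$ is odd, and adding the two identities \eqref{EqSecond} gives
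\begin{equation}\label{EqL}
\mathcal L[\phi(z,DU)]=\sum_\pm P_\pm^{ij}\,\phi''_{ij}(z,\pm DU)+O(1).
\end{equation}
Put $\mathcal E=\tr P_+^{-1}+\tr P_-^{-1}$. By \eqref{EqChi}, $\mathcal L\chi\ge\kappa\mathcal E-C$.

\textbf{Step 2: the test function.} Let $\lambda>0$ be the least eigenvalue of $N$ with respect to $g$. We regard $\lambda$ and $\chi$ as functions of $x$, and locally of $z$. Let $K$ be a constant to be chosen; the constants $C$ below do not depend on it.

Consider a point of $M$ where $\lambda\exp(-K\chi)$ is minimal, and take normal coordinates at the corresponding midpoint $z=0$. Let $\lambda_0=\lambda(0)$, with unit eigenvector $e$. Since $P_+<N$, we have $\lambda_0\mathcal E\ge1$. Set
\[
m(z)=\lambda_0\exp\big(K\chi(z)-K\chi(0)\big),\qquad \mathcal M(z)=N(z,DU(z))-m(z)\,g(z).
\]
Then $\mathcal M\ge0$ near $0$, and $\mathcal M(0)e=0$.

Fix $\eta$, and let $a=(\partial_\eta\mathcal M)e$ and $e'=-N^{-1}a$, evaluated at $0$. The function $s\mapsto\mathcal M(s\eta)(e+se',e+se')$ is minimal at $s=0$. Using $\mathcal M\le N$, we deduce
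\begin{equation}\label{EqMin}
\partial_\eta\mathcal M(e,e)=0,\qquad \partial^2_\eta\mathcal M(e,e)\ge-4\,a\cdot e'-2N(e',e')=2|a|^2_{N^{-1}} .
\end{equation}

\textbf{Step 3: conclusion.} Let $\eta$ be a unit eigenvector of $P_\pm$, with eigenvalue $\mu$, and evaluate $N',N''$ at $(0,\pm DU(0))$. By \eqref{EqFirst},
\[
a=N'_\eta e+O(\mu)-\lambda_0K(\partial_\eta\chi)\,e .
\]
Lemma~\ref{LemKey} with $\sigma=\lambda_0+\mu$, together with \eqref{EqMin}, yields
\[
N''_{\eta\eta}(e,e)\le\partial^2_\eta\mathcal M(e,e)+\lambda_0K^2(\partial_\eta\chi)^2+C(\lambda_0+\mu).
\]
Divide by $\mu$ and sum over orthonormal eigenbases of $P_+$ and $P_-$. Write $\Theta=\sum_\pm P_\pm^{ij}\chi_i\chi_j$. By \eqref{EqL}, the first part of \eqref{EqMin} and the inequality $1\le\lambda_0\mathcal E$, we get
\[
\mathcal L[N(e,e)]\le\mathcal L[\mathcal M(e,e)]+\lambda_0K^2\Theta+C\lambda_0\mathcal E .
\]
On the other hand, at $0$,
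\[
\mathcal L[N(e,e)-\mathcal M(e,e)]=\mathcal L[m\,g(e,e)]=\lambda_0\big(K\mathcal L\chi+K^2\Theta+O(\mathcal E)\big).
\]
Therefore $K(\kappa\mathcal E-C)\le C\mathcal E$. For a large fixed $K$ this bounds $\mathcal E$, and hence $1/\lambda_0$. Since $\chi$ is bounded, $\lambda$ is bounded from below on $M$. We conclude by \eqref{EqSchur}.
\end{proof}

\subsection{Second order bounds and proof of the regularity theorem}
The next computation is that of \cite{MTW,TW}. We include it because the barrier must be globally defined.

\begin{proposition}\label{PropC2}
Under assumptions (1) and (2), one has $|\nabla^2u|\le C$.
\end{proposition}
\begin{proof}
By Proposition~\ref{PropAway}, the vectors $\nabla u(x)$ stay in a fixed compact set of nonconjugate vectors. Let $A$ now be the matrix associated with the cost $c$. It differs from $H$ by a term linear in $p$. In a chart, \eqref{EqMA} reads
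\[
\log\det w=f(x,u,Du),\qquad w=D^2u+A(x,Du),
\]
where $A$ and $f$ are bounded in $C^2$. Set $L=L_w-f_{p_l}\partial_l$ and $\mathcal W=\tr w^{-1}$. Lemma~\ref{LemChain}, \eqref{EqChi} and the identity $\partial^k\chi\,\partial_k\log\det w=f_{p_l}\chi_l+O(1)$ give
\begin{equation}\label{EqBarrier}
L\chi\ge\tr w+\kappa\mathcal W-C .
\end{equation}

Maximize $\log w(\xi,\xi)+K\chi$ over the unit tangent bundle. At the maximum, take normal coordinates in which $w$ is diagonal and $\xi$ is the first vector. We may assume that $\Lambda:=w_{11}\ge1$. Differentiating the equation once and twice, we find
\begin{gather*}
\sum_iw^{ii}u_{iil}=O(\Lambda+\Lambda\mathcal W),\\
\sum_iw^{ii}\partial_{11}w_{ii}=\sum_{i,j}w^{ii}w^{jj}(\partial_1w_{ij})^2+f_{p_l}u_{11l}+O(\Lambda^2).
\end{gather*}
We also have $\partial_lw_{11}=u_{11l}+O(\Lambda)$ and, with no summation in $i$ or $j$,
\[
\partial_{jj}w_{ii}=u_{iijj}+\partial^lA_{ii}\,u_{jjl}+\partial^j\partial^jA_{ii}\,w_{jj}^2+O(\Lambda).
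\]
Combining these identities gives
\[
Lw_{11}\ge\sum_{i,j}w^{ii}w^{jj}(\partial_1w_{ij})^2-\Lambda^2\sum_iw^{ii}\,\partial^1\partial^1A_{ii}-C\Lambda(\Lambda+\mathcal W).
\]
By assumption (1), $\partial^1\partial^1A_{ii}\le0$ for $i>1$, while the term $i=1$ contributes $O(\Lambda)$. Since $\partial_1w_{1i}=\partial_iw_{11}+O(\Lambda)$, we have $2(\partial_1w_{1i})^2\ge(\partial_iw_{11})^2-C\Lambda^2$. The first sum is thus at least $\Lambda^{-1}\sum_iw^{ii}(\partial_iw_{11})^2-C\Lambda\mathcal W$. It follows that
\[
L\log(w_{11}/g_{11})\ge-C(\Lambda+\mathcal W).
\]
The function $\log(w_{11}/g_{11})+K\chi$ has a local maximum at our point. For a large fixed $K$, inequality \eqref{EqBarrier} then bounds $\Lambda$. Hence $w$ is bounded on $M$, and so is $\nabla^2u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThReg}]
By Proposition~\ref{PropC2} and \eqref{EqMA}, smooth elliptic solutions satisfy $\kappa g\le w\le Cg$. The equation is concave in $D^2u$. The Evans-Krylov and Schauder estimates \cite[Chapters 6 and 17]{GT} therefore bound $\|u\|_{C^{k+2,\alpha}}$ in terms of $\|\log\rho_i\|_{C^{k,\alpha}}$.

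Consider a sequence of such solutions, whose functions $\log\rho_i$ converge uniformly and are bounded in $C^{k,\alpha}$. A subsequence converges in $C^2$ to some $u\in C^{k+2,\alpha}$. Each $\nabla u(x)$ lies in $\bar I_x$ and is nonconjugate, $w$ is positive, and \eqref{EqMA} holds. The property that $u+c(\cdot,T(x))$ is minimal at $x$ passes to the limit. By \eqref{EqContact}, no other vector of $\bar I_x$ has image $T(x)$. So $\nabla u(x)\in I_x$, and $u$ is an elliptic solution.

Suppose first that the densities are smooth. Consider the set of $s\in[0,1]$ for which the powers $(\rho_0^s,\rho_1^s)$ admit a smooth elliptic solution. It contains $0$, with $u=0$, and we have just shown that it is closed. The linearized operator is $L-f_u$, and $f_u>0$ because $\theta_i'>0$. It is thus an isomorphism from $C^{2,\alpha}$ to $C^{0,\alpha}$. By the implicit function theorem and elliptic regularity, the set is open, so it contains $1$. Densities of class $C^{k,\alpha}$ are handled by mollification and the preceding paragraph.

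Lemmas~\ref{LemOpt} and~\ref{LemC1} give the remaining assertions. For $v=u^c$, use $\nabla v(y)=-\nabla_yc(T^{-1}(y),y)$.
\end{proof}

\section{The Ma-Trudinger-Wang tensor in the WFR case: the cone, regularity and rigidity}\label{SecMTW}

\subsection{The tensor of the cone}
On the cone $M\times(0,\infty)$ we consider the cost
\[
\mathsf C((x,r),(y,s))=\tfrac12(r^2+s^2)-rs\cos d(x,y),\qquad y\in E_x(I_x).
\]
These pairs are the ones at which the truncated cone cost of \cite{GGV} is smooth and nondegenerate, and conditions on the cone are imposed only there. The MTW tensor of $\mathsf C$ is defined as before: it is minus the second derivative of the Hessian in $(x,r)$ with respect to the momentum $-d_{(x,r)}\mathsf C$. A change of connection adds to the Hessian a term linear in the momentum, so we may use the product connection.

For $p\in I_x$, set
\begin{equation}\label{EqG}
G_x(p)=g+p\otimes p-H_x(p),\qquad\text{so that}\qquad\partial^2_\eta G_x(p)(\xi,\xi)=\MTW_{x,p}(\xi,\eta)+2\langle\xi,\eta\rangle^2 .
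\end{equation}

\begin{lemma}[Link between the two tensors]\label{LemCone}
The following are equivalent:
\begin{itemize}
\item[(i)] $\mathsf C$ satisfies the weak MTW condition;
\item[(ii)] $\mathsf C$ has nonnegative cross-curvature, i.e., its tensor is nonnegative on all pairs of vectors;
\item[(iii)] $\MTW_{x,p}(\xi,\eta)\ge-2\langle\xi,\eta\rangle^2$ for all $x$, all $p\in I_x$ and all $\xi,\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $y=E_x(p)$ and $\beta=\cos d(x,y)$. Since $\beta=e^{-c}$, we have $\nabla_x\beta=\beta p$ and $\nabla^2_{xx}\beta=\beta(G_x(p)-g)$. Put $a=s\beta>0$ and $m=ap$. The momentum is $(rm,a-r)$, so $(m,a)$ are affine coordinates on the cotangent space. In the direction $(\xi,\varrho)$, the Hessian of $\mathsf C$ is
\[
\varrho^2-2\varrho\langle m,\xi\rangle+ra|\xi|^2-ra\,G_x(m/a)(\xi,\xi).
\]
Only the last term is not affine in $(m,a)$. Differentiating twice in the direction $(\dot m,\dot a)$, we find that the tensor of $\mathsf C$ equals
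\[
\frac ra\,\big(\MTW_{x,p}(\xi,\eta)+2\langle\xi,\eta\rangle^2\big),\qquad\eta=\dot m-\dot a\,p .
\]
This shows that (iii) implies (ii), which obviously implies (i).

The value above does not depend on $\varrho$, whereas the orthogonality condition reads $r\langle\dot m,\xi\rangle+\dot a\varrho=0$. Given $\xi$ and $\eta$, this condition is met by $\dot a=1$, $\dot m=\eta+p$ and $\varrho=-r\langle\dot m,\xi\rangle$. Hence (i) implies (iii).
\end{proof}

Restoring orthogonality with an extra direction is the device used by Kim and McCann \cite{KM2} on products. Here the radial direction plays that role.

\subsection{From regularity to the MTW condition}
\begin{definition}
We say that $M$ is \emph{WFR-regular} if, for the WFR entropies and all smooth positive densities, the dual problem has a smooth solution.
\end{definition}

The next lemma adapts the necessity arguments of \cite{Loeper,FRV} to the unbalanced problem.

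\begin{lemma}\label{LemLoeper}
Let $M$ be WFR-regular. Let $p_0,p_1\in\bar I_x$ and $t\in[0,1]$, and set
\[
p_t=(1-t)p_0+tp_1,\qquad y_t=E_x(p_t),\qquad f_t=c(x,y_t)-c(\cdot,y_t).
\]
Then $p_t\in\bar I_x$, and $f_t\le\max(f_0,f_1)$ on $M$.
\end{lemma}
\begin{proof}
In the definition of $u^c$ one may replace $c$ with the Lipschitz function $\min(c,\osc u)$. Hence the Lipschitz constant of $u^c$ is controlled by $\osc u$.

Fix $K>0$, and let $u=\max(-K,f_0,f_1)$ and $v=u^c$. Since $-K=\max_y(-K-c(\cdot,y))$, the function $u$ is a supremum of functions of the form $\text{const}-c(\cdot,y)$, so $u=v^c$. The contact set $\Gamma$ is therefore compact and projects onto both factors. Take a finite measure $\gamma$ with support $\Gamma$, and set $\rho_0=e^{-2u}\gamma_0$, $\rho_1=e^{-2v}\gamma_1$. These measures have full support. By Lemma~\ref{LemOpt}, $(u,v)$ is their unique dual solution.

Approximate $\rho_i$ weakly by smooth positive densities $\rho_i^j$, and let $(u_j,v_j)$ be the smooth dual solutions. Minimality gives $u_j=v_j^c$ and $v_j=u_j^c$. Comparison with $(0,0)$ gives
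\[
\int e^{2u_j}d\rho_0^j+\int e^{2v_j}d\rho_1^j\le\rho_0^j(M)+\rho_1^j(M)\le C .
\]
If $y$ is in contact with a maximum point of $u_j$, then $u_j\ge\max u_j-c(\cdot,y)\ge\max u_j-1$ on the ball $B(y,1)$. As $\rho_0$ has full support, the $\rho_0^j$-measure of unit balls is bounded from below, uniformly in $j$. So $u_j\le C$, and likewise $v_j\le C$. Since $u_j+v_j\ge0$, both sequences are bounded, and hence equi-Lipschitz. Every uniform limit solves the dual problem for $(\rho_0,\rho_1)$. Thus $(u_j,v_j)\to(u,v)$ uniformly.

By \eqref{EqSemi}, $u(\exp_x\zeta)\ge\langle p_t,\zeta\rangle-C|\zeta|^2$ for small $\zeta$, with equality at $\zeta=0$. Minimizing $u_j(\exp_x\zeta)-\langle p_t,\zeta\rangle+(C+1)|\zeta|^2$ over a small closed ball, we find points $x_j\to x$ with $\nabla u_j(x_j)\to p_t$. By \eqref{EqContact}, $\nabla u_j(x_j)$ belongs to $\bar I_{x_j}$ and its image is in contact with $x_j$. In the limit, $p_t\in\bar I_x$ and $(x,y_t)\in\Gamma$. As $u(x)=0$, this means that $f_t\le u$. Now let $K\to\infty$.
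\end{proof}

We can now prove the main result of the article.

\begin{theorem}[Main theorem]\label{ThMain}
Consider the following properties of $M$:
\begin{itemize}
\item[(C)] the cone over $M$ satisfies the weak MTW condition;
\item[(R)] $M$ is WFR-regular;
\item[(W)] the cost $c$ satisfies the weak MTW condition.
\end{itemize}
Property (C) implies the conclusion of Theorem~\ref{ThReg} for all entropies, and in particular it implies (R). Property (R) implies (W) and the convexity of all the sets $\bar I_x$. If no vector of any $\bar I_x$ is conjugate, then (R) and (W) are equivalent.
\end{theorem}
\begin{proof}
Assume (C). Lemma~\ref{LemCone}(iii) gives assumption (1) of Theorem~\ref{ThReg}. It also gives (2), because $|(d_pE_x)^{-1}|\ge1$, as one sees in the radial direction.

Assume (R). Lemma~\ref{LemLoeper} gives the convexity. Let $[p_0,p_1]\subset I_x$ with $p_0\ne p_1$, and let $\xi\perp p_1-p_0$. Take a curve through $x$ with velocity $\xi$ in the hypersurface $\{f_0=f_1\}$. The function $(1-t)f_0+tf_1-f_t$ is nonnegative on this curve, and it vanishes at $x$ together with its gradient. Its Hessian in the direction $\xi$ is therefore nonnegative, that is,
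\[
H_x(p_t)(\xi,\xi)\ge(1-t)H_x(p_0)(\xi,\xi)+tH_x(p_1)(\xi,\xi).
\]
This is (W). The last assertion follows from Theorem~\ref{ThReg}, since (2) is then automatic.
\end{proof}

\subsection{A gap for the diameter}

\begin{theorem}[Rigidity]\label{ThGap}
Assume (W) and that all the sets $\bar I_x$ are convex, as is the case under (R) or (C). Then the sectional curvature is at least $1$, and either $\diam M\le\pi/2$ or $M$ is isometric to the unit sphere.
\end{theorem}

The proof combines convexity in transverse directions with the fact that $G_x(p)$ annihilates $p$. The same combination serves in \cite{OA1,OA2} for the squared distance.

\begin{proof}
Write $G=G_x$. By \eqref{EqH}, $G(p)=g-e\otimes e-|p|S(t,e)$ for $p=|p|e$. Hence $G(p)p=0$. By (W) and \eqref{EqG}, the function $G(\cdot)(\xi,\xi)$ is convex on every segment of $I_x$ orthogonal to $\xi$.

Let $\xi\perp e$ be unit vectors. The Jacobi equation gives $S(t,e)(\xi,\xi)=\frac1t-\frac t3\sec(e,\xi)+O(t^2)$, so that
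\begin{equation}\label{EqTaylor}
G(se)(\xi,\xi)=\tfrac13(\sec(e,\xi)-1)\,s^2+O(s^3).
\end{equation}
Convexity in $s$ shows that $\sec\ge1$ and that $G\ge0$ on $I_x$. From now on, assume that $d(x,y)=\diam M>\pi/2$.

\textbf{Step 1: $I_x=T_xM$.} Let $\mathcal U\subset T_xM\setminus\{0\}$ be the open cone of directions whose cut time exceeds $\pi/2$. By Berger's lemma \cite[Chapter 6]{CE}, every vector at $x$ makes an angle at most $\pi/2$ with some minimizing geodesic from $x$ to $y$. As $\mathcal U$ is open, it is contained in no closed half-space. Thus every vector is a finite sum of elements of $\mathcal U$. Since $\bar I_x$ is convex and contains $\mathcal U$, it is the whole of $T_xM$, and so is $I_x$.

\textbf{Step 2: $G$ has linear growth.} Let $\mathcal B$ be the cone of vectors $p$ such that $G(sp)=O(s)$ as $s\to+\infty$. It contains $\mathcal U$. We show that it is closed under addition.

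Let $p_0,p_1\in\mathcal B$ and $p=p_0+p_1\ne0$. The numbers $\langle p,p_0\rangle$ and $\langle p,p_1\rangle$ are not both zero. We can thus choose $\tau\in(0,1)$ such that $\eta=p_0/(1-\tau)-p_1/\tau$ is not orthogonal to $p$. For $\xi\perp\eta$, convexity gives
\[
0\le G(sp)(\xi,\xi)\le(1-\tau)\,G\Big(\frac{sp_0}{1-\tau}\Big)(\xi,\xi)+\tau\,G\Big(\frac{sp_1}\tau\Big)(\xi,\xi)=O(s).
\]
Since $T_xM=\eta^\perp\oplus\R p$ and $G(sp)p=0$, we get $p\in\mathcal B$. By Step 1, $\mathcal B=T_xM$.

So $S(t,e)$ stays bounded as $t\uparrow\pi/2$, for every $e$. If $J(\pi/2)$ were singular, we would have $|J(t)^{-1}|\ge\kappa/(\pi/2-t)$, and $\tr S\to-\infty$ by \eqref{EqH}. Hence $J(\pi/2)$ is invertible, and
\[
\Sigma(p):=\lim_{s\to+\infty}G(sp)/s=-|p|\,S(\pi/2,p/|p|)
\]
is smooth on $T_xM\setminus\{0\}$. It is positively homogeneous of degree one, and $\Sigma(p)p=0$.

\textbf{Step 3: $G$ vanishes.} Fix unit vectors $\xi\perp e$. The function $\Sigma(\cdot)(\xi,\xi)$ is convex on the hyperplanes $\langle p,\xi\rangle=\pm1$. By homogeneity, it is convex on the two open half-spaces $\pm\langle p,\xi\rangle>0$. The smooth function $\varphi(r)=\Sigma(e+r\xi)(\xi,\xi)$ is thus convex on both half-lines, and hence on $\R$. But $\Sigma(p)p=0$ gives
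\[
\varphi(r)=r^{-2}\,\Sigma(e+r\xi)(e,e)=O(1/|r|)\qquad\text{as }r\to\pm\infty .
\]
Therefore $\varphi\equiv0$. The convex nonnegative function $s\mapsto G(se)(\xi,\xi)$ then vanishes at $0$ and is $o(s)$ at $+\infty$. It is identically zero for $s\ge0$, so $G\equiv0$.

\textbf{Step 4: conclusion.} We now have $S(t,e)=\cot t$ on $e^\perp$, whence $J^TJ=\sin^2t$ by \eqref{EqH}. Thus $B(x,\pi/2)$ is isometric to an open hemisphere of the unit sphere. The same holds for $B(y,\pi/2)$.

Let $d(x,z)>\pi/2$. Berger's lemma provides a hinge at $x$, with endpoints $y$ and $z$, whose angle is at most $\pi/2$. Toponogov's theorem \cite[Chapter 2]{CE} then gives $\cos d(y,z)\ge\cos d(x,y)\cos d(x,z)>0$. The closures of the two balls therefore cover $M$, and $\sec\equiv1$. So $M$ is a quotient of the unit sphere. Its volume exceeds that of a hemisphere, so the quotient is trivial.
\end{proof}

\section{Sharp conditions for regularity on two classes of manifolds}\label{SecEx}

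\subsection{Manifolds of large injectivity radius}
We first treat the case where $c$ is smooth wherever it is finite. Projective spaces carry their canonical metrics, of diameter $\pi/2$.

\begin{corollary}[Classification]\label{CorClass}
Assume that the injectivity radius of $M$ is at least $\pi/2$. Then (C), (R) and (W) are equivalent. They hold if and only if $M$ is a round sphere of radius $1$ or $1/2$, a real, complex or quaternionic projective space, or the octonionic projective plane.
\end{corollary}
\begin{proof}
Here $I_x=T_xM$ for all $x$, so (C) $\Rightarrow$ (R) $\Leftrightarrow$ (W) by Theorem~\ref{ThMain}. Assume (W). By Theorem~\ref{ThGap}, either $M$ is the unit sphere, or $\sec\ge1$ and both the diameter and the injectivity radius equal $\pi/2$. By \cite{SSW}, a complete manifold with the latter properties is the sphere of radius $1/2$ or one of the listed projective spaces.

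Conversely, on each listed space the Jacobi operator is parallel along geodesics, and its eigenvalues on $e^\perp$ are $1$ or $4$. On the corresponding eigenspaces, $G_x(p)$ equals $1-\tan t\cot t=0$ and $1-2\tan t\cot2t=|p|^2$. Hence
\[
G_x(p)(\xi,\xi)=\tfrac13\big(\langle\mathrm{Rm}(\xi,p)p,\xi\rangle-|p|^2|\xi|^2+\langle p,\xi\rangle^2\big).
\]
This is a nonnegative quadratic form in $p$, so it is convex. Property (C) follows from \eqref{EqG} and Lemma~\ref{LemCone}.
\end{proof}

\subsection{Spheres and real projective spaces}
Let $M$ have constant curvature $\omega^2>0$. Then $S(t,e)=\omega\cot(\omega t)$ on $e^\perp$, and
\begin{equation}\label{EqSphere}
G_x(p)(\xi,\xi)=h(|p|)\big(|p|^2|\xi|^2-\langle p,\xi\rangle^2\big),\qquad h(s)=\frac{1-\omega s\cot(\omega\arctan s)}{s^2}.
\end{equation}
The function $h$ is even, and it is smooth in $(\omega,s)$ as long as $\omega\arctan|s|<\pi$. We have $h\equiv0$ for $\omega=1$ and $h\equiv1$ for $\omega=2$.

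For $\omega>1$, the function $h$ is positive, because $t\cot t$ decreases on $(0,\pi)$. Set $r=1/h$ and $\nu=\omega^2-1$. The function $j(s)=\omega\cot(\omega\arctan s)=1/s-s/r$ solves $(1+s^2)j'=-\omega^2-j^2$. This gives
\begin{equation}\label{EqODE}
s(1+s^2)\,r'=(3+s^2)\,r-\nu r^2-s^2,\qquad r(0)=\frac3\nu,\qquad r''(0)=\frac25\Big(\frac3\nu-1\Big).
\end{equation}

\begin{proposition}\label{PropSphere}
On the round sphere of radius $R$, the properties (C), (R) and (W) are equivalent. They hold if and only if $R=1$ or $R\le1/2$.
\end{proposition}
\begin{proof}
Let $\omega=1/R$. By Theorem~\ref{ThMain}, it suffices to disprove (W) for the excluded radii and to prove (C) for the others. The set $\bar I_x$ is a ball or the whole space. Theorem~\ref{ThGap} therefore rules out (W) when $R>1/2$ and $R\ne1$.

For $1/2<R<1$ this failure can also be checked directly. If $\xi\perp e$ are unit vectors, then
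\[
\lim_{s\to+\infty}\frac1s\,G_x\big(s(\xi+\tau e)\big)(\xi,\xi)=\omega\,\big|\cot\tfrac{\omega\pi}2\big|\ \frac{\tau^2}{\sqrt{1+\tau^2}},
\]
which is strictly concave in $\tau$ for $\tau>\sqrt2$.

The radii $1$ and $1/2$ are covered by Corollary~\ref{CorClass}, so let $\omega>2$. We claim that $r''<0$ wherever $\omega\arctan s<\pi$. This holds at $0$ by \eqref{EqODE}. Suppose that $r''$ has a first zero $s>0$. At this point $r'''\ge0$ and $r'<0$, and concavity on $[0,s]$ gives $r-sr'\ge r(0)=3/\nu$. Differentiating \eqref{EqODE}, we have identically
\[
s(1+s^2)\,r''=2(1-s^2-\nu r)\,r'+2s(r-1).
\]
Differentiate once more and evaluate at the zero of $r''$. Eliminating $r-1$ by the last identity, we get
\[
s(1+s^2)\,r'''=-2sr'-2\nu r'^2+2(r-1)=\frac{2r'}s\big(\nu(r-sr')-1\big)<0 .
\]
This contradiction proves the claim.

Thus $p\mapsto r(|p|)$ is positive and concave on $I_x$. For a unit vector $\xi$, \eqref{EqSphere} reads $G_x(p)(\xi,\xi)=|p^\perp|^2/r(|p|)$, where $p^\perp$ is the projection of $p$ on $\xi^\perp$. The function $(a,r)\mapsto|a|^2/r$ is convex, and nonincreasing in $r$. So $G_x(\cdot)(\xi,\xi)$ is convex, and (C) follows from Lemma~\ref{LemCone}.
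\end{proof}

\begin{proposition}[Failure of the converse]\label{PropConverse}
There is $\varepsilon>0$ such that, for $2-\varepsilon<\omega<2$, the space $\R P^n$ of constant curvature $\omega^2$ satisfies (R) and (W), but not (C).
\end{proposition}
\begin{proof}
Here $I_x=\{\omega\arctan|p|<\pi/2\}$, and no vector of $\bar I_x$ is conjugate. For $\omega$ close to $2$, this set is contained in $\{|p|\le2\}$. At $\omega=2$, formula \eqref{EqSphere} gives $\MTW_{x,p}(\xi,\eta)=2$ for all orthonormal $\xi,\eta$. By continuity, the tensor remains positive on orthonormal pairs for $|p|\le2$ and $\omega$ close to $2$. This is (W), and (R) follows from Theorem~\ref{ThMain}.

For $1<\omega<2$, \eqref{EqODE} gives $r''(0)>0$, so $h'(\delta)<0$ for small $\delta>0$. For orthonormal $\xi,e$, the function
\[
s\mapsto G_x(\delta e+s\xi)(\xi,\xi)=\delta^2h\big(\sqrt{\delta^2+s^2}\big)
\]
has second derivative $\delta h'(\delta)<0$ at $s=0$. By \eqref{EqG} and Lemma~\ref{LemCone}, (C) fails.
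\end{proof}

\section{Summary and future directions}
The smoothness of WFR transport lies between the weak MTW condition on the cone and the weak MTW condition on the base. The three properties coincide on round spheres and on manifolds of injectivity radius at least $\pi/2$, where we have determined exactly when they hold. In general the condition on the cone is strictly stronger than the other two. Among manifolds of diameter greater than $\pi/2$, only the unit sphere is WFR-regular.

Two points are not settled here. First, we do not know whether (W) implies (R) on every closed manifold. The remaining case is that of a minimizing geodesic shorter than $\pi/2$ with conjugate endpoints, near which assumption (2) fails. Second, our estimates use two derivatives of the densities, so the cases $k=0,1$ of the conditional theorem of \cite{GGV} are not covered.

\end{document}
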